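\documentclass[a4paper]{article}
\usepackage{amsthm,geometry,amsmath,amssymb,mathtools,bm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\newtheorem{cor}[dfn]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\risk}{\mathrm{risk}}
\newcommand{\bcode}{\mathrm{bias}^{\mathrm{code}}}
\newcommand{\bplug}{\mathrm{bias}^{\mathrm{plug}}}

\title{Minimax estimation of the entropy rate \\ under a regularly varying occupancy model with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Entropy can be estimated at a polynomial rate for independent symbols with power-law frequencies, and also for sources on a finite alphabet whose memory decays exponentially.
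We show that no polynomial rate is possible when the two features are combined.
We consider stationary sources whose frequency sequence is regularly varying with tail index $\alpha\in(0,1)$, whose conditional probabilities are determined by the last $k\ge1$ symbols up to a factor $1+O(\theta^k)$, and which satisfy a stretched exponential mixing bound.
For this class we determine the minimax error of entropy rate estimation up to constant factors.
For a pure power law it is of order
\[
R(n)\asymp(\log n)^{1/4}\exp\Bigl\{-4\sqrt{(\alpha^{-1}-1)\log(1/\theta)\log n}\Bigr\}.
\]
One estimator attains the minimax order without knowledge of any parameter.
We also find the order of the worst-case bias of the best estimator based on code length and of the plug-in estimator with the best deterministic block length.
For a pure power law these orders are $R(n^{1/2})$ and $R(n^{1/8})$, respectively.
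\end{abstract}

\section{Introduction}
The entropy rate of a source is the limit to which its output can be compressed, and its estimation goes back to Shannon's study of printed English~\cite{Shannon}.
Words in a text have heavy-tailed frequencies, and each word depends on a long past.
These two difficulties have mostly been analyzed separately.

For independent observations, Antos and Kontoyiannis~\cite{Antos} showed that convergence can be arbitrarily slow on an infinite alphabet, and that it is polynomial under power-law tails.
In the regularly varying occupancy model of Karlin~\cite{Karlin} (see also~\cite{Gnedin}), Hashino and Tsukuda~\cite{HT} proved that the absolute bias of the plug-in estimator is asymptotic to $C_\alpha n^{\alpha-1}L(n)$.
For finite alphabets and sufficiently fast exponential loss of memory, Gabrielli et al.~\cite{GGG} obtained a central limit theorem for the conditional plug-in estimator, and Chazottes and Maldonado~\cite{CM} obtained concentration bounds with a polynomially small bias.
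On large finite alphabets, optimal estimators save a logarithmic factor in sample size over the plug-in estimator; see~\cite{JVHW,WY} for independent data and~\cite{Han} for Markov chains.
Universal coding of independent symbols under tail conditions is studied in~\cite{BGG}.

We study sources with both a regularly varying frequency sequence and exponentially decaying memory, under a stretched exponential mixing condition.
Our main theorem gives the minimax error up to constant factors, for every tail index in $(0,1)$ and every slowly varying function.
This error has the form $\exp\{-(c+o(1))\sqrt{\log n}\}$ with an explicit $c$, so it decays more slowly than every power of $n$.
The cause is the clustering of rare symbols, which is also a well-documented feature of text~\cite{Church}.

The choice of estimator matters much more here than in the earlier settings.
If the optimal estimator needs $n$ observations for a given worst-case accuracy, then the best estimator based on code length needs $n^{2+o(1)}$ observations to make its worst-case bias equally small.
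The plug-in estimator with the best deterministic block length needs $n^{8+o(1)}$.

Several of our tools come from the estimation of integral functionals of a density.
The expansion around a pilot estimate and the lower bound by random signs follow Birg\'e and Massart~\cite{BM}.
The truncation of higher-order correction terms follows ideas of Kerkyacharian and Picard~\cite{KP} and Robins et al.~\cite{Robins}, and the truncation level is selected by the method of Lepskii~\cite{Lepskii}.
In the present problem the correction terms involve overlapping subwords, and the quantities that decay with the memory are nonlinear in the word probabilities.
We deal with this by an elimination argument for power series.

Section~\ref{sec:setting} describes the model and the estimators to be compared.
Section~\ref{sec:rare} bounds the mass of rare words and introduces the rate function.
Section~\ref{sec:main} states the main results, and Section~\ref{sec:proof} contains the proofs.

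\section{Setting}\label{sec:setting}
Let $\bm p=(p_1,p_2,\ldots)$ be a probability distribution on $\N$ with $p_1\ge p_2\ge\cdots>0$.
We impose the same tail condition as~\cite{HT}.

\begin{ass}\label{ass:1}
For some $\alpha\in(0,1)$ and some slowly varying function $L$,
\[
\#\{j:p_j\ge x\}=x^{-\alpha}L(x^{-1})\qquad(0<x\le p_1).
\]
\end{ass}

A \emph{source} is the law $\mu$ of a stationary sequence $(X_t)_{t\in\mathbb Z}$ with values in $\N$.
We write $X_s^t=(X_s,\ldots,X_t)$.
For a word $w\in\N^k$ of length $|w|=k$, put $\mu(w)=\Prob(X_1^k=w)$ and $\mu(a\mid w)=\mu(wa)/\mu(w)$.
The mixing coefficient $\beta(j)$ is the total variation distance between the joint law of $(X_t)_{t\le0}$ and $(X_t)_{t\ge j}$ and the product of their laws.
Fix $\theta\in(0,1)$ and $K\ge1$.

\begin{ass}\label{ass:2}
The law of $X_1$ is $\bm p$.
For all $a\in\N$ and all words $u,v$ with $|v|\ge1$ and $\mu(uv)>0$,
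\begin{equation}\label{eq:memory}
e^{-K\theta^{|v|}}\mu(a\mid v)\le\mu(a\mid uv)\le e^{K\theta^{|v|}}\mu(a\mid v).
\end{equation}
Moreover, $\beta(j)\le K\exp(-j^{1/3})$ for all $j\ge1$.
\end{ass}

We denote by $\cM=\cM(\bm p,\theta,K)$ the class of sources satisfying Assumption~\ref{ass:2}.

\begin{rem}
Condition \eqref{eq:memory} is exponential loss of memory in the ratio form used in~\cite{CM,GGG}.
As in the theory of countable Markov shifts~\cite{Sarig}, it does not restrict the dependence on the most recent symbol.
In particular, every Markov chain satisfies \eqref{eq:memory}.
\end{rem}

The Shannon entropy $H(\bm p)$ is finite under Assumption~\ref{ass:1}.
The conditional entropies $h_k\coloneqq-\E[\log\mu(X_{k+1}\mid X_1^k)]$ decrease to the entropy rate $h=h(\mu)$.
The Kullback--Leibler divergence $\KL$ is at most the $\chi^2$ divergence, so \eqref{eq:memory} gives
\begin{equation}\label{eq:hk}
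\KL\bigl(\mu(\cdot\mid uv)\,\|\,\mu(\cdot\mid v)\bigr)\le C\theta^{2|v|},\qquad 0\le h_k-h\le C\theta^{2k}\qquad(|v|,k\ge1).
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $(\bm p,\theta,K)$ and may change from line to line.
The same holds for the constants implied by $\asymp$.

Our main object is the minimax error
\[
\risk(n)\coloneqq\inf_{\hat h_n}\sup_{\mu\in\cM}\E|\hat h_n-h(\mu)|,
\]
where $\hat h_n$ ranges over all functions of $X_1^n$.
We compare it with the bias of two standard methods.
The first compresses the sample and reports the code length per symbol.
Identifying a code with a probability distribution $\Pi_n$ on $\N^n$, we put
\[
\bcode(n)\coloneqq\inf_{\Pi_n}\sup_{\mu\in\cM}\bigl\{\E[-n^{-1}\log\Pi_n(X_1^n)]-h(\mu)\bigr\}.
\]
The second is the plug-in estimator of order $k$,
\[
\hat h_{n,k}\coloneqq-\sum_{v\in\N^k}\sum_{a\in\N}\hat\mu(va)\log\frac{\hat\mu(va)}{\sum_{a'}\hat\mu(va')},
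\]
where $\hat\mu$ is the empirical distribution of the words $X_{t-k}^t$, $k<t\le n$.
The case $k=0$ is the estimator studied in~\cite{HT}.
We put
\[
\bplug(n)\coloneqq\min_{0\le k<n}\sup_{\mu\in\cM}|\E[\hat h_{n,k}]-h(\mu)|.
\]

\section{Rare words}\label{sec:rare}
Define
\[
T(x)\coloneqq\sum_{j>x}p_j,\qquad\gamma\coloneqq\frac{1-\alpha}{\alpha},\qquad b\coloneqq\log\frac1\theta.
\]
By asymptotic inversion and Karamata's theorem \cite[Theorems 1.5.12 and 1.5.11]{BGT}, $p_j$ is regularly varying in $j$ with index $-1/\alpha$, and $T$ is regularly varying with index $-\gamma$.
Moreover,
\begin{equation}\label{eq:RV}
T(j)\asymp jp_j,\qquad T(x)\le CT(2x),\qquad\int_x^\infty\frac{T(u)}u\,\mathrm du\le CT(x)\qquad(j\in\N,\ x\ge1).
\end{equation}
The next lemma converts the tail of single symbols into a bound for words.
It uses only the marginal distribution, and its constant does not depend on the length of the word.

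\begin{lem}\label{lem:cover}
Let Assumption~\ref{ass:1} hold.
For $k\ge1$ and $x\ge1$, there is a set $W_k(x)\subset\N^k$ with at most $x$ elements such that every source with marginal distribution $\bm p$ satisfies
$\Prob(X_1^k\notin W_k(x))\le CT(x^{1/k})$.
Consequently,
\begin{equation}\label{eq:rare}
\Prob\bigl(\mu(X_1^k)<e^{-y}/x\bigr)\le e^{-y}+CT(x^{1/k})\qquad(y\ge0).
\end{equation}
\end{lem}

Our results are expressed through the function
\[
R(x)\coloneqq\sum_{k\ge1}\theta^{2k}\,T(x^{2/k}).
\]

\begin{lem}\label{lem:rate}
Let Assumption~\ref{ass:1} hold, and write $\lambda=\sqrt{\log x}$.
The following statements hold as $x\to\infty$.
\begin{enumerate}
\item[(i)] $\log R(x)\sim-4\sqrt{b\gamma}\,\lambda$.
\item[(ii)] There is a constant $A>1$ such that the terms with $k\notin[\lambda/A,A\lambda]$ contribute $o(R(x))$.
\item[(iii)] For each fixed $B>0$, $R(xe^{-B\lambda})=O(R(x))$.
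\item[(iv)] If $L\asymp1$, then $R(x)\asymp\lambda^{1/2}\exp(-4\sqrt{b\gamma}\,\lambda)$.
\end{enumerate}
\end{lem}

\section{Main result}\label{sec:main}
The following theorem determines the order of the minimax error.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:1} hold, and let $\cM$ be the class defined by Assumption~\ref{ass:2}.
Then, as $n\to\infty$,
\[
\risk(n)\asymp R(n).
\]
More precisely, the following statements hold.
\begin{enumerate}
\item[(i)] There is an estimator $\hat h_n$, not depending on $\bm p$, $\theta$ or $K$, such that $\sup_{\mu\in\cM}\E|\hat h_n-h(\mu)|\le CR(n)$ for all large $n$.
\item[(ii)] For every sequence of estimators $\hat h_n$,
\[
\liminf_{n\to\infty}\sup_{\mu\in\cM}\Prob\bigl(|\hat h_n-h(\mu)|\ge cR(n)\bigr)\ge\frac12 .
\]
There is also a single source $\mu\in\cM$ for which $\limsup_{n\to\infty}\Prob(|\hat h_n-h(\mu)|\ge cR(n))\ge1/2$.
\end{enumerate}
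\end{thm}

Neither of the two standard methods attains this order.

\begin{thm}\label{thm:standard}
Under the assumptions of Theorem~\ref{thm:main}, as $n\to\infty$,
\[
\bcode(n)\asymp R(n^{1/2}),\qquad\bplug(n)\asymp\theta^{2k_*},
\]
where $k_*$ is the smallest $k\ge1$ such that $\theta^{2k}\le\sqrt{\log n}\;T(n^{1/k})$.
\end{thm}

\begin{cor}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main},
\[
\bigl(\log\risk(n),\ \log\bcode(n),\ \log\bplug(n)\bigr)\big/\sqrt{b\gamma\log n}\ \longrightarrow\ \bigl(-4,\ -2\sqrt2,\ -\sqrt2\bigr).
\]
If $L\asymp1$, as for the Zeta distribution, then
\[
\risk(n)\asymp\bcode(n^2)\asymp\bplug(n^8)\asymp(\log n)^{1/4}\exp\bigl(-4\sqrt{b\gamma\log n}\bigr).
\]
\end{cor}

Table~\ref{tab:size} expresses the first statement of the corollary in terms of sample size.

\begin{table}[ht]
\centering
\begin{tabular}{lc}
\hline
Quantity & Sample size from which it is at most $\varepsilon$\\
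\hline
$\risk$ & $\exp\{(1+o(1))\log^2(1/\varepsilon)/(16b\gamma)\}$\\
$\bcode$ & $\exp\{(1+o(1))\log^2(1/\varepsilon)/(8b\gamma)\}$\\
$\bplug$ & $\exp\{(1+o(1))\log^2(1/\varepsilon)/(2b\gamma)\}$\\
\hline
\end{tabular}
\caption{Sample sizes over the class $\cM$ as $\varepsilon\to0$.}
\label{tab:size}
\end{table}

The $k$th term of $R(n)$ has the following meaning in the proof.
A source can spend a fraction of order $T(m)$ of its time in bursts of symbols of rank about $m$.
Within a burst there are about $m^k$ contexts of length $k$.
If $m^k$ is much larger than $n^2$, none of them occurs twice in the sample.
A dependence of size $\theta^k$ on these contexts is then invisible, although it lowers the entropy rate by about $\theta^{2k}T(m)$.

\begin{rem}
Both unbounded memory and bursts are needed for the slow rate.
For Markov sources of a fixed order in $\cM$, the plug-in bias is polynomially small, by \eqref{eq:plugbias} and \eqref{eq:plug2} below with $y=(\log n)/4$.
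If \eqref{eq:memory} is also imposed for the empty word $v$, which rules out bursts, then $\sum_{|w|=k}\mu(w)^{1-s}\le C^k$ for $s=(1-\alpha)/2$.
In that case \eqref{eq:plugbias} and \eqref{eq:plug1} give a polynomially small bias when $k$ is a small multiple of $\log n$.
\end{rem}

\begin{rem}
The results are asymptotic and concern the worst case over $\cM$.
We do not claim that the estimator in Theorem~\ref{thm:main} is computationally efficient.
\end{rem}

\section{Proofs}\label{sec:proof}
Except in the proof of Lemma~\ref{lem:rate}, we write $\lambda=\sqrt{\log n}$.
The sample size $n$ is assumed large, and all estimates are uniform over $\cM$.

\subsection{Proofs of Lemmas~\ref{lem:cover} and~\ref{lem:rate}}
\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Put $m=x^{1/k}/(2e^2)$.
If $m<1$, then $T(x^{1/k})\ge T(2e^2)>0$, and we may take $W_k(x)=\emptyset$.
Otherwise, let
\[
W_k(x)=\Bigl\{w\in\N^k:\sum_{i\le k}\log^+(w_i/m)\le k\Bigr\}.
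\]
The product $\prod_i\min\{1,(m/w_i)^2\}$ is at least $e^{-2k}$ on this set, and its sum over $\N^k$ is at most $(2m)^k$.
Hence $\#W_k(x)\le(2e^2m)^k=x$.
By the Markov inequality and \eqref{eq:RV},
\[
\Prob(X_1^k\notin W_k(x))\le\E[\log^+(X_1/m)]=\int_m^\infty\frac{T(u)}u\,\mathrm du\le CT(x^{1/k}).
\]
The words $w\in W_k(x)$ with $\mu(w)<e^{-y}/x$ have total mass at most $e^{-y}$, which gives \eqref{eq:rare}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
For fixed $A$, uniformly in $k\in[\lambda/A,A\lambda]$,
\[
-\log\{\theta^{2k}T(x^{2/k})\}=2bk+\frac{2\gamma\lambda^2}k+o(\lambda)
=4\sqrt{b\gamma}\,\lambda+\frac{2b}k\bigl(k-\lambda\sqrt{\gamma/b}\bigr)^2+o(\lambda).
\]
The other terms sum to at most $C\theta^{2A\lambda}+CT(e^{2A\lambda})$.
Taking $A$ large proves (i) and (ii).
By (ii), the sum $R(xe^{-B\lambda})$ is dominated by the terms with $k\ge\lambda/(2A)$.
For these terms $(xe^{-B\lambda})^{2/k}\ge e^{-4AB}x^{2/k}$, so (iii) follows from \eqref{eq:RV}.
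If $L\asymp1$, then $T(u)\asymp u^{-\gamma}$ for $u\ge1$, and the error $o(\lambda)$ above becomes $O(1)$.
The resulting Gaussian sum has order $\lambda^{1/2}$, which proves (iv).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(i)}
Set
\[
d=\lceil\log n\rceil,\quad\ell=\lceil\log\log n\rceil,\quad k_0=\lfloor\lambda/\ell\rfloor,\quad M=\ell^2,\quad N=\lceil n/\log^6n\rceil .
\]
The letter $Q$ denotes a factor of the form $\exp(C\ell^5)$, which may change from line to line.
By Lemma~\ref{lem:rate}(i),
\begin{equation}\label{eq:Q}
Q\theta^{k_0}\to0,\qquad Qe^{-c\lambda\ell}=o(R(n)),\qquad QR(n^{1.05})=o(R(n)).
\end{equation}

Extract from the sample $d(M+1)N$ windows of length $d$, separated by gaps of length $\lceil\log^4n\rceil$.
By the mixing bound and induction, their joint law is within total variation distance $n^{-1}$ of the law of independent windows.
Divide the windows into $d$ groups, each consisting of $M+1$ batches of size $N$.

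It suffices to construct, from one group of independent windows, an estimator whose error is at most $CR(n)$ with probability at least $3/4$.
Indeed, by the Hoeffding inequality, the median of the $d$ copies then exceeds this error with probability at most $e^{-d/8}+n^{-1}$.
Truncating the median to $[0,\log n]$ gives the bound in expectation.
For $0\le i\le M$ and $|w|\le d$, let $\hat\mu_i(w)$ be the fraction of the windows in batch $i$ that begin with $w$.

\paragraph{The pilot estimate.}
With probability tending to one, all words $v$ with $|v|\le k_0$ satisfy
\begin{equation}\label{eq:pilot}
\max\{\mu(v),\hat\mu_0(v)\}\ge n^{-1/2}\quad\Longrightarrow\quad|\hat\mu_0(v)/\mu(v)-1|\le n^{-1/5}.
\end{equation}
To see this, note that at most $8k_0\sqrt n$ nonempty words have $\mu(v)\ge n^{-1/2}/8$.
By the Chernoff bound, each of them violates \eqref{eq:pilot} with probability at most $2\exp(-Nn^{-9/10}/24)$.
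For every other word,
\[
\Prob(\hat\mu_0(v)\ge n^{-1/2})\le(e\sqrt n\,\mu(v))^{N/\sqrt n}\le e\sqrt n\,\mu(v)\,2^{1-N/\sqrt n},
\]
and these bounds sum to $o(1)$.
From now on we condition on batch $0$ and assume \eqref{eq:pilot}.

Call a word of length at most $d$ \emph{good} if $\hat\mu_0(v)\ge n^{-1/2}$ for each of its contiguous subwords $v$ with $|v|\le k_0$.
Let $G$ be the finite set of good words of length $d$.
A word in $\N^d\setminus G$ has a subword $v$ of length $k_0$ with $\mu(v)<2n^{-1/2}$.
Thus \eqref{eq:rare} with $x=n^{1/4}$ gives
\begin{equation}\label{eq:bad}
\Prob(X_1^d\notin G)\le d\bigl\{2n^{-1/4}+CT(e^{\lambda\ell/4})\bigr\}\le e^{-c\lambda\ell}.
\end{equation}

Let $w^-$ denote $w$ without its last symbol.
For good words, define $q(w)=\hat\mu_0(w)$ if $|w|\le k_0$.
For longer good words, define recursively
\[
q(w)=q(w^-)\,r(w),\qquad r(w)\coloneqq\hat\mu_0(v)/\hat\mu_0(v^-),
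\]
where $v$ is the suffix of $w$ of length $k_0$.
Then $n^{-1/2}\le r(w)\le1$ and $0<q(w)\le1$.

For an integer interval $I$, let $w_I$ be the corresponding subword of $w$, which is empty if $I$ is empty.
For a function $f$ on words that vanishes at the empty word, and for $|w|=k\ge1$, put
\[
\Delta f(w)=f(w)-f(w_{[2,k]})-f(w_{[1,k-1]})+f(w_{[2,k-1]}).
\]
Telescoping gives $f(w)=\sum_I\Delta f(w_I)$, where the sum is over the nonempty intervals $I\subset[1,k]$.
Good words have positive probability, by \eqref{eq:pilot}, \eqref{eq:memory} and induction on the length.
We may therefore define $\eta=\Delta\log(\mu/q)$ on good words.
We claim that
\begin{equation}\label{eq:eta}
|\eta(w)|\le C\theta^{\max\{|w|,k_0\}},\qquad\frac12\le\frac{\mu(w)}{q(w)}\le2 .
\end{equation}
For $|w|\le k_0$, the first bound follows from \eqref{eq:pilot}, since $n^{-1/5}\le\theta^{k_0}$.
For $|w|=k>k_0$, we have $\Delta\log q(w)=0$, while \eqref{eq:memory} gives $|\Delta\log\mu(w)|\le K\theta^{k-2}$.
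The second bound follows by summing over intervals.

For $w\in G$, let $V_1=\sum_{I\ni d}\eta(w_I)$ and $V_0=\sum_{I\not\ni d}\eta(w_I)$.
Then $\mu(w^-)=q(w^-)e^{V_0}$ and $\mu(w)=q(w)e^{V_0+V_1}$.
With $\Phi(z)=ze^z-e^z+1=z^2/2+\cdots$, we obtain the identity
\begin{equation}\label{eq:decomp}
-\sum_{w\in G}\mu(w)\log\frac{\mu(w)}{\mu(w^-)}
=\sum_{w\in G}\bigl\{\mu(w^-)r(w)-\mu(w)(1+\log r(w))\bigr\}-D,
\end{equation}
where
\[
D\coloneqq\sum_{w\in G}q(w)e^{V_0}\Phi(V_1).
\]

The variable $\log\mu(X_d\mid X_1^{d-1})$ has a bounded second moment, because $\E[\log^2p_{X_d}]<\infty$ and $\E[p_{X_d}/\mu(X_d\mid X_1^{d-1})]\le1$.
By the Cauchy--Schwarz inequality, \eqref{eq:bad} and \eqref{eq:hk}, the left side of \eqref{eq:decomp} is $h+o(R(n))$.
The sum on the right side is the expectation of a known function of one window.
This function is bounded by $2+\log n$, since the values $r(w)$ with a given $w^-$ sum to at most one.
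Its average over batch $1$ has standard deviation $O(N^{-1/2}\log n)=o(R(n))$.
It remains to estimate $D$.

\paragraph{Elimination.}
The quantity $D$ is a power series in $\eta$, but it is $y\coloneqq\Delta(\mu/q-1)$ that has unbiased estimators, namely $\hat y_i\coloneqq\Delta(\hat\mu_i/q-1)$ for $1\le i\le M$.
We now pass from one set of variables to the other.

Introduce a variable $z_I$ for each nonempty interval $I\subset[1,d]$.
For an interval $J$, let $E_J(z)=\exp(\sum_{I\subset J}z_I)-1$, and define
\[
F(z)=\exp\Bigl(\sum_{I\not\ni d}z_I\Bigr)\Phi\Bigl(\sum_{I\ni d}z_I\Bigr),\qquad
Y_{[s,t]}=E_{[s,t]}-E_{[s+1,t]}-E_{[s,t-1]}+E_{[s+1,t-1]}.
\]
Then $Y_I(z)$ equals $z_I$ plus terms of degree at least two.
At the point $z_I=\eta(w_I)$, we have $F=e^{V_0}\Phi(V_1)$ and $Y_I=y(w_I)$.

For an integer $0\le j\le\lambda\ell$, put $\tau_j=4^je^{2\lambda}n^{-2}$.
Given $w\in G$ and $j$, call a monomial $z_{I_1}\cdots z_{I_m}$ with $2\le m\le M$ \emph{admissible} if
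\begin{enumerate}
\item[(a)] $q(w_{I_i})<\tau_j$ for at most one index $i$, and
\item[(b)] $\prod_{i=1}^mq(w_{I_i})\ge n^{-17/4}$.
\end{enumerate}
Here the intervals $I_i$ need not be distinct.
Start from $F_2=F$.
For $m=2,\ldots,M$, let $P_m$ be the sum of the admissible terms of degree $m$ in $F_m$, and put
\[
F_{m+1}(z)=F_m(z)-P_m(Y(z)).
\]
This step removes the admissible terms of degree $m$ and changes no other term of degree at most $m$.
Write $P^{w,j}=\sum_mP_m$ and $F^{w,j}=F_{M+1}$.
Then
\[
F=P^{w,j}(Y)+F^{w,j}.
\]
The polynomial $P^{w,j}$ contains only admissible monomials, and $F^{w,j}$ contains none.
The series $F^{w,j}$ has no terms of degree less than two, and its quadratic part is the inadmissible part of $(\sum_{I\ni d}z_I)^2/2$.

To bound the coefficients, let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a series, with weight $d^{-2m}$ in degree $m$.
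This norm is submultiplicative.
There are at most $d^2$ variables, so $\|F\|\le e$ and $\|Y_I\|\le4(e-1)<7$.
Consequently $\|F_{m+1}\|\le\{1+(7d^2)^m\}\|F_m\|$.
It follows that $\|F^{w,j}\|\le Q$, and that all coefficients of degree at most $M$ in $P^{w,j}$ and $F^{w,j}$ are bounded by $Q$.

List the factors of each monomial in a fixed order.
Define $\hat D_j$ from $\sum_{w\in G}q(w)P^{w,j}$ by replacing $z_{I_1}\cdots z_{I_m}$ with $\hat y_1(w_{I_1})\cdots\hat y_m(w_{I_m})$.
This is a function of the data alone.
Since the batches are independent,
\begin{equation}\label{eq:biasD}
D-\E[\hat D_j]=\sum_{w\in G}q(w)\,F^{w,j}\bigl((\eta(w_I))_I\bigr).
\end{equation}

\begin{lem}\label{lem:bias}
Fix $B$ such that $2^{-B\lambda}<R(n)$ for all large $n$.
There is a constant $C_1\ge1$ such that $|D-\E[\hat D_j]|\le C_1R(n)$ for all $j\le B\lambda$.
\end{lem}

\begin{proof}
By \eqref{eq:eta}, the terms of degree greater than $M$ contribute at most $Q(Cd^2\theta^{k_0})^{M+1}\le Qe^{-c\lambda\ell}$ to \eqref{eq:biasD}.
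There are at most $Q$ monomials of lower degree.
For each $w$, those that occur violate (a) or (b).

We first consider violations of (a).
Put $\rho_k=\Prob(\mu(X_1^k)<2\tau_j)$.
Apply \eqref{eq:rare} with $y=B\lambda$ and $x=n^2e^{-(3B+3)\lambda}$.
By Lemma~\ref{lem:rate}(iii),
\[
\sum_{k\ge1}\theta^{2k}\rho_k\le Ce^{-B\lambda}+CR(\sqrt x)\le CR(n).
\]
Take two intervals of lengths $k\le k'$.
By \eqref{eq:eta}, the words $w\in G$ for which both subwords have $q$-value below $\tau_j$ have total $q$-mass at most $2\rho_k$.
In the quadratic terms both intervals end at $d$, and the coefficients are at most one.
Their contribution is therefore at most
\[
C\sum_{k\le k'}\theta^{k+k'}\rho_k\le CR(n).
\]
A term of degree at least three has a further factor of size at most $C\theta^{k_0}$.
Such terms contribute at most $Q\theta^{k_0}R(n)$.

Next, fix a monomial of degree $m\le M$, and let $k=\sum_i|I_i|$.
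Suppose that it violates (b) at $w$.
Since $M\lambda\ell=o(\log n)$, there is an index $i$ with
\[
\mu(w_{I_i})<e^{-\lambda\ell}\,n^{-4.2|I_i|/k}.
\]
By \eqref{eq:rare}, such words have total $q$-mass at most $2M\{e^{-\lambda\ell}+CT(n^{4.2/k})\}$.
The monomial has size at most $C^M\theta^k$.
Comparison with the term of index $\lceil k/2\rceil$ in $R(n^{1.05})$ shows that $\theta^kT(n^{4.2/k})\le\theta^{-1}R(n^{1.05})$.
Hence the violations of (b) contribute at most $Qe^{-\lambda\ell}+QR(n^{1.05})$.
The lemma now follows from \eqref{eq:Q}.
\end{proof}

\begin{lem}\label{lem:var}
For all $0\le j\le\lambda\ell$, the variance of $\hat D_j$ is at most $Q\,4^{-j}e^{-2\lambda}$.
\end{lem}

\begin{proof}
Put $\zeta_i=\hat y_i-y=\Delta((\hat\mu_i-\mu)/q)$.
We first show that every real function $a$ on the good words of a given length satisfies
\begin{equation}\label{eq:cov}
\E\Bigl[\Bigl(\sum_va(v)\zeta_i(v)\Bigr)^2\Bigr]\le\frac{64}N\sum_v\frac{a(v)^2}{\mu(v)}.
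\end{equation}
Each of the four terms of $\Delta$ corresponds to a map $v\mapsto v'$ that deletes at most one symbol at each end.
It contributes $\sum_uf(u)(\hat\mu_i(u)-\mu(u))$, where $f(u)=q(u)^{-1}\sum_{v:v'=u}a(v)$.
This sum has variance at most $N^{-1}\sum_u\mu(u)f(u)^2$.
Since $\sum_{v:v'=u}\mu(v)\le\mu(u)\le2q(u)$, the Cauchy--Schwarz inequality bounds the variance by $4N^{-1}\sum_va(v)^2/\mu(v)$.
Adding the four standard deviations proves \eqref{eq:cov}.

Substitute $\hat y_i=y+\zeta_i$ in $\hat D_j$, and note that $|y|\le4$.
Then $\hat D_j-\E[\hat D_j]$ is a sum of at most $Q$ variables of the form
\[
\Xi=\sum_{w\in G}q(w)\,c(w)\prod_{i\in S}\zeta_i(w_{I_i}),
\]
one for each monomial and each nonempty set $S$ of its factors.
Here $|c(w)|\le Q$, and $c(w)=0$ unless the monomial is admissible at $w$.

Let $s=\#S$.
For $\bm v=(v_i)_{i\in S}$, let $a(\bm v)$ be the sum of $q(w)c(w)$ over the words $w\in G$ with $w_{I_i}=v_i$ for all $i\in S$.
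Then $\sum_{\bm v}|a(\bm v)|\le Q$ and $|a(\bm v)|\le Q\min_i\mu(v_i)$.
The $\zeta_i$ are independent and centered, so the covariance matrix of their tensor product is the Kronecker product of their covariance matrices.
Thus \eqref{eq:cov} gives
\[
\E[\Xi^2]\le\Bigl(\frac{64}N\Bigr)^s\sum_{\bm v}\frac{a(\bm v)^2}{\prod_i\mu(v_i)}
\le Qn^{-s}\max_{\bm v:\,a(\bm v)\ne0}\frac{\min_i\mu(v_i)}{\prod_i\mu(v_i)}.
\]
For $s=1$, the right side is $Q/n$.
For $s=2$, condition (a) bounds it by $Qn^{-2}/\tau_j=Q4^{-j}e^{-2\lambda}$.
For $s\ge3$, bound the minimum by the geometric mean, and use (b) together with $q\le1$.
This gives the bound
\[
Qn^{-s+(17/4)(1-1/s)}\le Qn^{-1/6}.
\]
Since $n^{-1/6}\le4^{-j}e^{-2\lambda}$ for $j\le\lambda\ell$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Let $\hat\jmath$ be the largest $j\le\lambda\ell$ such that $|\hat D_j-\hat D_i|\le4\cdot2^{-i}$ for all $i\le j$.
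Let $j_*$ be the largest $j$ with $2^{-j}\ge C_1R(n)$, so that $j_*\le B\lambda$.
By Lemmas~\ref{lem:bias} and~\ref{lem:var} and the Chebyshev inequality, with probability at least $1-Qe^{-2\lambda}$ we have $|\hat D_j-D|\le2\cdot2^{-j}$ for all $j\le j_*$.
On this event $\hat\jmath\ge j_*$, and
\[
|\hat D_{\hat\jmath}-D|\le6\cdot2^{-j_*}\le12C_1R(n).
\]
Together with \eqref{eq:decomp}, this gives the required estimator from one group.
Its construction does not involve $\bm p$, $\theta$ or $K$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:lower}
We construct sources that have bursts of rare symbols and whose marginal distribution is exactly $\bm p$.

Divide $\N$ into the pairs $\{2i-1,2i\}$.
Put $\varphi(2i)=1$ and $\varphi(2i-1)=-p_{2i}/p_{2i-1}$.
Then $c\le|\varphi|\le1$, and $p_a\varphi(a)$ sums to zero over each pair.

Let $\cK$ be a set of integers greater than two.
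Suppose that the \emph{bands} $\cA_k=\{2m_k+1,\ldots,4m_k\}$, $k\in\cK$, are disjoint, where $m_k\ge2$.
Let $\cA_1$ be the complement of their union, and put $\pi_k=\sum_{a\in\cA_k}p_a$.
By \eqref{eq:RV}, the probabilities within a band are comparable, and $\pi_k\asymp T(m_k)$ for $k\in\cK$.
In particular, there is a constant $C_0\ge1$ such that each pair in $\cA_k$ has conditional probability at most $C_0/m_k$.
By splitting the pairs in $\cA_k$ into two nearly equal sets, we also obtain a function $\chi_k$ of these pairs that has conditional mean zero and satisfies $c\le|\chi_k|\le1$.

For each $k\in\cK$, let $\xi_k$ be a function of $k-1$ pairs that is either identically zero or $\{-1,1\}$-valued.
The source is generated in three stages.
\begin{enumerate}
\item[1.] $(Z_t)$ is a stationary Markov chain on $\{1\}\cup\cK$.
From state $k$, with probability $1/k$ it draws a new state from the law proportional to $(\pi_{k'}/k')_{k'}$, and otherwise it stays at $k$.
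It is reversible with stationary law $(\pi_k)$.
\item[2.] Given $Z$, the pairs $U_t$ are independent, and $U_t$ is drawn from $\bm p$ conditioned on $\cA_{Z_t}$.
\item[3.] Given $Z$ and $U$, the symbols $X_t\in U_t$ are independent, with probabilities proportional to $p_a(1+\delta_t\varphi(a))$.
\end{enumerate}
To define $\delta_t$, call $t$ a \emph{$k$-time} if $Z_{t-k}=\cdots=Z_{t-1}=k\in\cK$, and call $U_{t-k}^{t-2}$ its \emph{key}.
Put
\[
\delta_t=\tfrac14\theta^k\,\xi_k(U_{t-k}^{t-2})\,\chi_k(U_{t-1})\qquad\text{if $t$ is a $k$-time and $Z_t=k$},
\]
and $\delta_t=0$ otherwise.
A given $t$ is a $k$-time with probability at least $\pi_k/e$.
Revealing the pairs in time order shows that, for two distinct $k$-times,
\begin{equation}\label{eq:collision}
\Prob(\text{their keys coincide}\mid Z)\le(C_0/m_k)^{k-1}.
\end{equation}
This holds also when the keys overlap.

\begin{lem}\label{lem:source}
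Fix $c_0>0$.
If $\pi_k\le e^{-c_0k}$ for all $k\in\cK$ and $\min\cK$ is large enough in terms of $c_0$, then the source belongs to $\cM$.
Its entropy rate is $h^\circ-\sum_{k\in\cK}\Gamma_k(\xi_k)$, where $h^\circ$ does not depend on $\xi$.
Here $\Gamma_k(0)=0$, and $\Gamma_k(\xi_k)\ge c\theta^{2k}\pi_k$ if $\xi_k$ is $\{-1,1\}$-valued.
\end{lem}

\begin{proof}
Since $\chi_k$ is centered, $\E[\delta_t\mid Z,U_t]=0$.
Hence, given $Z$, the law of $X_t$ is $\bm p$ conditioned on $\cA_{Z_t}$.
In particular, $X_t$ has law $\bm p$.

Both $Z_t$ and $U_t$ are functions of $X_t$.
For $\xi=0$ the source is a Markov chain, whose transition probabilities we write as $g^\circ(a\mid Z_{t-1})$.
In general, the conditional law $g$ of $X_t$ given the past equals $g^\circ$ except at $k$-times, where
\[
g(a)=g^\circ(a\mid k)\bigl\{1+\tfrac14\theta^k\xi_k(U_{t-k}^{t-2})\chi_k(U_{t-1})\varphi(a)I\{a\in\cA_k\}\bigr\}.
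\]
Consider two pasts that share their last $j\ge1$ symbols, the last of which lies in $\cA_k$.
If $j\ge k$, their values of $g(a)$ agree.
If $j<k$, their ratio is at most $e^{\theta^k}\le e^{\theta^j}$.
Averaging over pasts proves \eqref{eq:memory}.

To bound $\beta(j)$, take two independent stationary pasts and continue both from time $1$ with the same random inputs.
In particular, a common uniform variable decides whether a new state is drawn, and the newly drawn state is common.
Then $\beta(j)$ is at most the probability that the two copies differ at some time $t\ge j$.
If $Z_0=1$ in both copies, they agree from time $1$.
Thus $\beta(j)\le2(1-\pi_1)$.

Next, let $J=\lceil\sqrt j\,\rceil$.
Suppose that both copies satisfy $Z_t\le J$ for $0\le t\le j$, and that the common uniform variable is at most $1/J$ at some time in $[1,j-J]$.
Then $Z$ and $U$ agree in the two copies from time $j-J$.
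A $k$-time $t\ge j$ has $t-k\ge j-J$: this is clear for $k\le J$, and for $k>J$ it holds because $Z_{j-1}\ne k$.
Hence the symbols agree from time $j$, and
\[
\beta(j)\le2(j+1)\sum_{k>J}e^{-c_0k}+(1-1/J)^{j-J}.
\]
This is at most $\exp(-j^{1/3})$ for all $j$ beyond a threshold depending only on $c_0$.
The bound $2(1-\pi_1)$ covers the remaining $j$ when $\min\cK$ is large.

Finally, $h=-\E[\log g^\circ(X_1\mid Z_0)]-\E[\KL(g\,\|\,g^\circ)]$.
The first term does not depend on $\xi$, because the law of $(Z_0,X_1)$ does not.
Let $\Gamma_k$ be the contribution of the $k$-times to $\E[\KL(g\,\|\,g^\circ)]$.
We have $g^\circ(\cA_k\mid k)\ge1/2$, and $(1+z)\log(1+z)-z\ge z^2/3$ for $|z|\le1/4$.
Therefore
\begin{equation}\label{eq:KL}
\KL(g\,\|\,g^\circ)\ge c\theta^{2k}\qquad\text{at every $k$-time, if $|\xi_k|\equiv1$}.
\end{equation}
This proves the last assertion.
\end{proof}

We next choose the bands, for a large parameter $x$.
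With $A$ as in Lemma~\ref{lem:rate}, put
\begin{equation}\label{eq:mk}
m_k=\lceil C_0x^{2/(k-2)}\rceil,\qquad\sqrt{\log x}/A\le k\le A\sqrt{\log x}.
\end{equation}
In this range $m_k\asymp x^{2/k}$, so $\pi_k\asymp T(x^{2/k})$ and $\pi_k\le e^{-c_0k}$ for some $c_0>0$.
Also, $m_k\ge2m_{k'}$ whenever $k'-k\ge A^2$.
The bands indexed by one residue class modulo $\lceil A^2\rceil$ are therefore disjoint.
By Lemma~\ref{lem:rate}(ii), one such class $\cK(x)$ satisfies
\begin{equation}\label{eq:bands}
\sum_{k\in\cK(x)}\theta^{2k}\pi_k\ge cR(x),\qquad\sum_{k\in\cK(x)}(C_0/m_k)^{k-1}=o(x^{-2}).
\end{equation}
The second relation holds because each summand is at most $x^{-2}\exp(-\sqrt{\log x}/A)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Take $\cK=\cK(n)$.
Under the first hypothesis, $\xi=0$.
Under the second, all values of all the $\xi_k$ are independent fair signs.
The law of $(Z,U)$ is the same in both cases.
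By \eqref{eq:collision} and \eqref{eq:bands}, with probability $1-o(1)$ no two $k$-times in $[1,n]$ have the same key, for any $k\in\cK$.
Given such a value of $(Z,U)$, each sign affects at most one of $X_1,\ldots,X_n$, and it enters the conditional probability linearly.
Averaging over the signs then gives exactly the conditional law under $\xi=0$.

The two laws of $X_1^n$ are thus within total variation distance $o(1)$.
By Lemma~\ref{lem:source} and \eqref{eq:bands}, the entropy rate under the second hypothesis is always smaller by at least $2cR(n)$.
Hence the probabilities of $\{|\hat h_n-h|\ge cR(n)\}$ under the two hypotheses sum to at least $1-o(1)$.
This proves the first assertion, and also $\risk(n)\ge cR(n)/3$ for large $n$.

For the second assertion, choose a large $n_1$ and then $n_2<n_3<\cdots$ growing so fast that the sets $\cK(n_i)$, and all their bands, are disjoint.
Let $\cK=\bigcup_i\cK(n_i)$.
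Independently for each $i$, use a fair coin to apply one of the two hypotheses to the functions $\xi_k$ with $k\in\cK(n_i)$.
By Lemma~\ref{lem:source}, this defines a random source $\mu\in\cM$.
Put
\[
f_i(\mu)=\Prob_\mu\bigl(|\hat h_{n_i}-h(\mu)|\ge cR(n_i)\bigr).
\]
The preceding argument, applied conditionally on the $\xi_k$ with $k\notin\cK(n_i)$, gives $\E[f_i(\mu)]\ge1/2-o(1)$.
By the reverse Fatou lemma, $\E[\limsup_if_i(\mu)]\ge1/2$.
Thus some $\mu\in\cM$ satisfies $\limsup_if_i(\mu)\ge1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:standard}}
\begin{proof}[Proof of the statement on $\bcode$]
For the lower bound, use the bands $\cK(\sqrt n)$ with independent fair signs $\xi$.
Let $\mathcal F_t$ be generated by $X_1^t$ and $(Z_s,U_s)_{s\le t}$.
We write $H$ for entropy and $I$ for mutual information under the joint law of $\xi$ and the source.
For every $\Pi_n$,
\[
\E[-\log\Pi_n(X_1^n)]\ge H(X_1^n)\ge\sum_{t=1}^nH(X_t\mid\mathcal F_{t-1})
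=n\E[h(\mu)]+\sum_{t=1}^nI(X_t;\xi\mid\mathcal F_{t-1}).
\]
Suppose that $t$ is a $k$-time whose key has not occurred at a $k$-time in $[1,t-1]$.
The sign attached to this key is then still fair given $\mathcal F_{t-1}$, so the conditional law of $X_t$ is $g^\circ$.
By \eqref{eq:collision} and \eqref{eq:bands}, this event has probability at least $c\pi_k$.
It follows from \eqref{eq:KL} that
\[
I(X_t;\xi\mid\mathcal F_{t-1})\ge c\sum_{k\in\cK(\sqrt n)}\theta^{2k}\pi_k\ge cR(\sqrt n),
\]
which proves the lower bound.

For the upper bound, we use contexts of variable length, in the spirit of Rissanen~\cite{Rissanen}.
Let $B$ be a large constant, and put $x=ne^{-2B\lambda}$, $a_0=\lceil e^{B\lambda}\rceil$ and $d=\lceil\log n\rceil$.
For $t>d$, let $\sigma_t$ be the largest $k\le d$ such that $X_{t-k}^{t-1}\in W_k(x)$, with $\sigma_t=0$ if there is none.
The context $X_{t-\sigma_t}^{t-1}$ takes at most $dx+1$ values.

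Within each context, encode $\min\{X_t,a_0\}$ by Laplace's add-one rule.
On every sequence of length at most $n$, the code length of this rule exceeds that of any fixed distribution by at most $a_0\log(n+1)$.
When $t\le d$ or $X_t\ge a_0$, encode $X_t$ using $\bm p$.
This defines a subprobability on $\N^n$, and normalization only shortens the code.
Hence
\[
-\log\Pi_n(X_1^n)\le-\sum_{t=d+1}^n\log\mu(X_t\mid X_{t-\sigma_t}^{t-1})+(dx+1)a_0\log(n+1)
-\sum_{t:\ t\le d\text{ or }X_t\ge a_0}\log p_{X_t}.
\]
By the Cauchy--Schwarz inequality, the last sum has expectation at most $dH(\bm p)+CnT(a_0-1)^{1/2}$ in absolute value.
For large $B$, the last two terms therefore have expectation $o(nR(\sqrt n))$.

Lemma~\ref{lem:cover} gives $\Prob(\sigma_t=k-1)\le CT(x^{1/k})$ for $1\le k\le d$.
Apply \eqref{eq:hk} on $\{\sigma_t\ge1\}$ and the Cauchy--Schwarz inequality on $\{\sigma_t=0\}$.
This gives
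\[
\E[-\log\mu(X_t\mid X_{t-\sigma_t}^{t-1})]\le h_d+C\E[\theta^{2\sigma_t}]+CT(x)^{1/2}
\le h+CR(\sqrt x)+C\theta^{2d}+CT(x)^{1/2}.
\]
By Lemma~\ref{lem:rate}, the right side is at most $h+CR(\sqrt n)$.
\end{proof}

\begin{proof}[Proof of the statement on $\bplug$]
The ratio $\lambda T(n^{1/k})/\theta^{2k}$ increases in $k$.
For $k$ of order $\lambda$, its logarithm is $2bk-\gamma\lambda^2/k+o(\lambda)$, and consecutive values are comparable by \eqref{eq:RV}.
Hence
\begin{equation}\label{eq:kstar}
k_*\sim\lambda\sqrt{\gamma/(2b)},\qquad\theta^{2k_*}\asymp\lambda T(n^{1/k_*}).
\end{equation}
Write $\hat\mu(v)=\sum_a\hat\mu(va)$ and $\Lambda_k=\sum_{v\in\N^k}\hat\mu(v)\KL(\hat\mu(\cdot\mid v)\,\|\,\mu(\cdot\mid v))$.
Then
\begin{equation}\label{eq:plugbias}
\E[\hat h_{n,k}]-h=(h_k-h)-\E[\Lambda_k].
\end{equation}

Put $N'=n/\log^5n$ and $s=(1-\alpha)/2$.
We claim that, for $k\le\log n$,
\begin{equation}\label{eq:plug1}
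\E[\Lambda_k]-\frac{\log n}n\le\E\Bigl[\log\Bigl(1+\frac1{N'\mu(X_1^{k+1})}\Bigr)\Bigr]\le\frac1{s(N')^s}\sum_{|w|=k+1}\mu(w)^{1-s}.
\end{equation}
By the chain rule, $\E[\Lambda_k]\le H(X_1^{k+1})-\E[H(\hat\mu)]$.
Split the windows into residue classes modulo $\lceil2\log^4n\rceil$, each of which has at least $N'$ members.
By the concavity of entropy, it suffices to treat the empirical distribution of one class.
Its entropy lies in $[0,\log n]$, so by the mixing bound we may replace its windows by independent ones at a cost of $n^{-1}\log n$.

For $N$ independent windows, the size-biasing identity used in~\cite{HT} shows that the difference of entropies equals
\[
\sum_w\mu(w)\,\E\Bigl[\log\frac{1+B_w}{N\mu(w)}\Bigr],
\]
where $B_w$ is binomial with parameters $N-1$ and $\mu(w)$.
The Jensen inequality gives the first bound in \eqref{eq:plug1}.
The second follows from $\log(1+z)\le z^s/s$.

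Let $y\ge0$ be such that $x\coloneqq N'e^{-2y}\ge1$, and put $V=-\log\{x\mu(X_1^{k+1})\}-y$.
The logarithm in \eqref{eq:plug1} equals $\log(1+e^{V-y})$, which is at most $e^{-y}+V^+$.
By \eqref{eq:rare},
\[
\Prob(V>z)\le e^{-y-z/2}+CT\bigl((xe^{z/2})^{1/(k+1)}\bigr)\qquad(z\ge0).
\]
Integrating over $z$ and using \eqref{eq:RV}, we obtain
\begin{equation}\label{eq:plug2}
\E[\Lambda_k]\le n^{-1}\log n+3e^{-y}+C(k+1)\,T\bigl((N'e^{-2y})^{1/(k+1)}\bigr).
\end{equation}
Take $k=k_*$ and $y=B\lambda$ with a large constant $B$.
Then \eqref{eq:hk}, \eqref{eq:kstar} and \eqref{eq:plugbias} give $\bplug(n)\le C\theta^{2k_*}$.

For the lower bound, first let $k\ge k_*$.
Use the source of Section~\ref{sec:lower} with $\cK=\{k_*\}$, $m_{k_*}=\lceil C_0n^{1/(k_*-2)}\rceil$ and $\xi=0$.
By Lemma~\ref{lem:source} it belongs to $\cM$.
It is a Markov chain, so $h_k=h$.
For each $t\in(k,n]$, the event $Z_{t-k_*}=\cdots=Z_t=k_*$ has probability at least $\pi_{k_*}/4$.
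Given this event, \eqref{eq:collision} shows that with probability $1-o(1)$ no other window has the context $X_{t-k}^{t-1}$.
This context then contributes
\[
-\frac{\log g^\circ(X_t\mid k_*)}{n-k}\ge\frac{\log(m_{k_*}/C_0)}{n-k}\ge\frac{c\lambda}{n-k}
\]
to $\Lambda_k$.
All contributions to $\Lambda_k$ are nonnegative, so $\E[\Lambda_k]\ge c\lambda T(n^{1/k_*})$.
By \eqref{eq:kstar} and \eqref{eq:plugbias}, the bias is at most $-c\theta^{2k_*}$.

Now let $k<k_*$.
Draw the pairs $U_t$ independently from $\bm p$, and fix a centered function $\chi$ of the pairs with $c\le|\chi|\le1$.
Choose $X_t\in U_t$ as in stage 3 of Section~\ref{sec:lower}, with $\delta_t=\theta^{k_*}\chi(U_{t-k_*})/4$.
The conditional law of $X_t$ given the past is $p_a(1+\delta_t\varphi(a))$, so \eqref{eq:memory} holds.
In the coupling used for Lemma~\ref{lem:source}, the two copies can differ only at times $1,\ldots,k_*$.
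Hence $\beta(j)\le k_*\theta^{k_*}$ for $j\le k_*$, and $\beta(j)=0$ for $j>k_*$.

Any $k_*$ consecutive symbols are independent with law $\bm p$, because their perturbations are centered functions of distinct earlier pairs.
Thus the source belongs to $\cM$, and $h_k=H(\bm p)$.
As in \eqref{eq:KL}, $h\le H(\bm p)-c\theta^{2k_*}$.
Since $\sum_ap_a^{1-s}<\infty$, \eqref{eq:plug1} gives $\E[\Lambda_k]\le n^{-s+o(1)}$.
By \eqref{eq:plugbias}, the bias is at least $c\theta^{2k_*}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}[Proof of Corollary~\ref{cor:main}]
The first statement follows from the two theorems, Lemma~\ref{lem:rate}(i) and \eqref{eq:kstar}.
Suppose that $L\asymp1$.
Put $u=2bk_*$ and $v=\gamma\lambda^2/k_*$, so that $uv=2b\gamma\lambda^2$.
By \eqref{eq:kstar}, $v-u=\log\lambda+O(1)$.
Therefore
\[
u+v=\sqrt{4uv+(v-u)^2}=2\sqrt{2b\gamma}\,\lambda+o(1),
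\]
and $\theta^{2k_*}=e^{-u}\asymp\lambda^{1/2}\exp(-\sqrt{2b\gamma}\,\lambda)$.
By Lemma~\ref{lem:rate}(iv), this has the same order as $R(n^{1/8})$.
The second statement now follows from the two theorems and Lemma~\ref{lem:rate}(iv).
\end{proof}

\begin{thebibliography}{99}
\bibitem{Antos} A.~Antos and I.~Kontoyiannis. Convergence properties of functional estimates for discrete distributions. \emph{Random Structures Algorithms} 19 (2001), 163--193.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels. \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23 (1995), 11--29.
\bibitem{BGG} S.~Boucheron, A.~Garivier and E.~Gassiat. Coding on countably infinite alphabets. \emph{IEEE Trans. Inform. Theory} 55 (2009), 358--373.
\bibitem{CM} J.-R. Chazottes and C.~Maldonado. Concentration bounds for entropy estimation of one-dimensional Gibbs measures. \emph{Nonlinearity} 24 (2011), 2371--2381.
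\bibitem{Church} K.~W. Church and W.~A. Gale. Poisson mixtures. \emph{Nat. Lang. Eng.} 1 (1995), 163--190.
\bibitem{GGG} D.~Gabrielli, A.~Galves and D.~Guiol. Fluctuations of the empirical entropies of a chain of infinite order. \emph{Math. Phys. Electron. J.} 9 (2003), Paper 5.
\bibitem{Gnedin} A.~Gnedin, B.~Hansen and J.~Pitman. Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.} 4 (2007), 146--171.
\bibitem{Han} Y.~Han, J.~Jiao, C.-Z. Lee, T.~Weissman, Y.~Wu and T.~Yu. Entropy rate estimation for Markov chains with large state space. arXiv:1802.07889, 2018.
\bibitem{HT} T.~Hashino and K.~Tsukuda. Asymptotic bias of the plug-in Shannon entropy estimator under a regularly varying occupancy model. arXiv:2607.27721, 2026.
\bibitem{JVHW} J.~Jiao, K.~Venkat, Y.~Han and T.~Weissman. Minimax estimation of functionals of discrete distributions. \emph{IEEE Trans. Inform. Theory} 61 (2015), 2835--2885.
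\bibitem{Karlin} S.~Karlin. Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17 (1967), 373--401.
\bibitem{KP} G.~Kerkyacharian and D.~Picard. Estimating nonquadratic functionals of a density using Haar wavelets. \emph{Ann. Statist.} 24 (1996), 485--507.
\bibitem{Lepskii} O.~V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35 (1990), 454--466.
\bibitem{Rissanen} J.~Rissanen. A universal data compression system. \emph{IEEE Trans. Inform. Theory} 29 (1983), 656--664.
\bibitem{Robins} J.~Robins, L.~Li, E.~Tchetgen and A.~van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2 (2008), 335--421.
\bibitem{Sarig} O.~Sarig. Thermodynamic formalism for countable Markov shifts. \emph{Ergodic Theory Dynam. Systems} 19 (1999), 1565--1593.
\bibitem{Shannon} C.~E. Shannon. Prediction and entropy of printed English. \emph{Bell Syst. Tech. J.} 30 (1951), 50--64.
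\bibitem{WY} Y.~Wu and P.~Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory} 62 (2016), 3702--3720.
\end{thebibliography}

\end{document}
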